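# Round-optimal $n$-Block Broadcast Schedules of Nearly Minimum Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to within one, for every number of processors $p$, the shortest length (period) of a round-optimal broadcast schedule. The task is to send $n$ indivisible blocks from a root to all processors of a fully connected, one-ported, bidirectional system in $n-1+q$ rounds, where $q=\lceil\log_2p\rceil$. Träff (2023) does this with schedules of period $q$ on a $q$-regular circulant graph. Let $d^*(p)$ be the least out-degree that allows a *single* block to be broadcast in $q$ rounds. We construct schedules of period at most $d^*(p)+1$ that are round-optimal for all $n$. If $p\le(1-\varepsilon)2^q$ for a fixed $\varepsilon>0$, both the period and the in- and out-degree drop to $\log_2\log_2p+O(1)$. Period $d^*(p)$ suffices for almost all $p$, and a new lower bound shows that it fails for infinitely many. The communication graph of these schedules depends on the root, but we also construct one graph of degree $O(d^*(p))$ that serves all roots. Circulant graphs need degree $\Omega(\log p)$.

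## 1 Introduction

We study how short the schedules, and how few the communication partners, of an optimally fast pipelined broadcast can be.

There are $p\ge2$ processors, and one of them, the root, has $n$ indivisible blocks that all others need. In one round, each processor may send one block that it holds to any processor, and simultaneously receive one block from any processor. Let $q=\lceil\log p\rceil$, with all logarithms to base two. Some block does not leave the root before round $n$, and the number of its holders at most doubles per round. Thus $n-1+q$ rounds are necessary. Several algorithms are *round-optimal*, meaning that they meet this bound [1, 7, 9, 13]. As far as we know, all earlier ones have processors with $\Omega(\log p)$ partners. Kwon and Chwa [9], who explicitly look for sparse networks, obtain $O(p\log p)$ edges.

Träff [11, 12] describes a round-optimal broadcast by a send and a receive table of length $q$ per processor. The tables are used cyclically on a $q$-regular circulant graph. He computes them in $O(\log p)$ time and space, which is optimal for tables of this length, and asks which other circulant graphs can be used. This leaves open whether length $q$ and degree $q$ are needed at all.

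For one block, the degree question is classical. Generalized Fibonacci numbers limit the number of processors reachable with a given degree [2]. Grigni and Peleg [5] show that the resulting degree bound is tight up to a constant factor, even if one graph has to serve all roots; see [4] for recent work on sparse single-message networks. For streams of blocks, Bianchi et al. [3] give Fibonacci delay bounds and matching multi-tree schemes in a model that constrains upload capacity. In our model the receive port is constrained too, and not a single round may be lost.

Let $d^*(p)$ be the out-degree required by the Fibonacci bound for one block and $q$ rounds. Let $\mathrm{per}(p)$ be the least period of a round-optimal schedule, as defined in Section 2.1. We prove the following.

1. For every $p$, $d^*(p)\le\mathrm{per}(p)\le d^*(p)+1$ (Theorem 1). If $p\le(1-1/q)2^q$, the period is $O(\log\log p)$, and each processor still computes its tables in $O(\log p)$ time without communication.
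2. For every $p$, one graph of degree $O(d^*(p))$ contains a round-optimal schedule for each root (Theorem 2). This extends the degree bound of Grigni and Peleg from one block to any number of blocks.
3. A schedule whose period is at least two and less than its latency cannot attain the Fibonacci bound (Theorem 3). The fraction of $p\in(2^{q-1},2^q]$ with $\mathrm{per}(p)=d^*(p)+1$ is $\Omega(1/q)$ and $O(\log q/q)$.
4. An algorithm in which all processors use the same skip in each round needs $q-2$ different skips to be round-optimal (Proposition 4). Within that class, Träff's degree is optimal up to two.

For the $1152$ processor-cores used in [11], the minimum period is $4$, against $q=11$. For a million processors it is $8$, against $q=20$. The saving comes at the price of the circulant symmetry, so the application to all-to-all broadcast in [11] does not carry over.

## 2 Algorithms

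We first define periodic schedules and recall the Fibonacci bound. We then assemble schedules from two kinds of components, cubes and forks. The cubes adapt the hypercube broadcast of Johnsson and Ho [8] to a prescribed period. The forks use the familiar multi-tree idea that the inner nodes of one tree are leaves of the others [3, 10]. The main work is to avoid conflicts at the receive ports while losing very few processors against the Fibonacci bound.

### 2.1 Broadcast using periodic schedules

Rounds and blocks are indexed by all integers. A *schedule* of *period* $d$ and *latency* $T$ is a set of transmissions that satisfies these correctness conditions:

1. Processor $r$ sends block $b$ to $r'$ in round $t$ if and only if it sends block $b+d$ to $r'$ in round $t+d$.
2. In each round, every processor sends at most one block, and every non-root processor receives exactly one. The root receives nothing.
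3. The root sends block $t+T$ in round $t$. Other processors send only blocks received in earlier rounds.
4. Every non-root processor receives every block exactly once.
5. Before round $0$, every non-root processor has received all negative blocks and at least one non-negative block.

Each processor stores $d$ send entries and $d$ receive entries. It has at most $d$ to-processors and $d$ from-processors. After shifting the round numbers by $q$, the schedules of [11] are the case $d=T=q$. The following way to start and stop a schedule is also taken from there.

**Proposition 1.** *A schedule of latency $T$ broadcasts any number $n$ of blocks in $n-1+T$ rounds.*

*Proof.* Trace a transmission of block $b$ back through its senders. The rounds decrease, so by Condition 4 no processor repeats, and the trace ends at the root in round $b-T$. Hence block $b$ is never transmitted before round $b-T$.

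Number the real blocks $-(n-1),\dots,0$ and run rounds $-(n-1)-T,\dots,-1$. Omit transmissions of smaller blocks, and send block $0$ in place of every positive block. By Condition 5, all real blocks arrive everywhere. ∎

Schedules of latency $q$ are therefore round-optimal, and $\mathrm{per}(p)$ is the least period of such a schedule.

### 2.2 The Fibonacci bound

Put $F_d(t)=0$ for $t<0$, and
$$F_d(t)=1+\sum_{i=1}^dF_d(t-i)\quad(t\ge0),\qquad d^*(p)=\min\{d\ge1:F_d(q)\ge p\}.$$
Splitting at the first $1$ shows that $F_d(t)$ counts the binary strings of length $t$ without the factor $0^d1$. In particular, $F_d(t)=2^t$ for $0\le t\le d$, $F_d(d+1)=2^{d+1}-1$, and $F_d(t+1)\le2F_d(t)$ for $t\ge0$. The next two statements are essentially known [2, 5].

**Proposition 2.** *If an algorithm broadcasts $n$ blocks in $n-1+T$ rounds and each processor sends to at most $d$ others, then $p\le F_d(T)$.*

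*Proof.* Some block is held only by the root when the last $T$ rounds begin. Let $N(i)$ be its number of holders after $i$ of these rounds, with $N(i)=0$ for $i<0$. A processor that has passed it to $k$ new holders by then held it after $i-k$ rounds, and $k\le d$. Thus $N(i)\le1+\sum_{k=1}^dN(i-k)$. ∎

**Lemma 1.** *If $p=(1-\varepsilon)2^q$ with $\varepsilon>0$, then*
$$\min\{q/2,\ \log(q/\varepsilon)-3\}\le d^*(p)\le\log(q/\varepsilon).$$

*Proof.* For $d\le q$, let $X$ count the occurrences of $0^d1$ in a random string of length $q$. Its mean is $\lambda=(q-d)2^{-d-1}$. Occurrences at two positions are either incompatible or independent, so $E[X^2]\le\lambda+\lambda^2$. Therefore
$$\frac{\lambda}{1+\lambda}\le\Pr[X>0]=1-2^{-q}F_d(q)\le\lambda .$$
The right inequality shows that $d=\min\{q,\lfloor\log(q/\varepsilon)\rfloor\}$ suffices. If $d=d^*(p)<q/2$, the left inequality and $\varepsilon<1/2$ give $q2^{-d-2}\le\lambda\le2\varepsilon$. ∎

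Since also $d^*(2^q)=q$, we have $d^*(p)\ge\log q-2$ for all large $p$.

### 2.3 The cubes

Fix the period $d$. A *component of lead $j$* is a set of non-root processors, with transmissions among them, that has the following interface.

- In round $t$, one processor, the *inlet*, receives block $t+j$ from outside. With this input, all processors of the component satisfy Conditions 1–5.
- In round $t$, one processor, the *outlet*, has nothing to send and holds all blocks $\le t$ at the start of the round.

Inlet and outlet may depend on $t\bmod d$. The component is *early* if the outlet always holds all blocks $\le t+1$. The *size* of a component is its number of processors plus one. A root that feeds a component of lead $T$ and size $p$ gives a schedule of latency $T$ for $p$ processors.

**Observation 1.** *Adding one to all block numbers turns a component of lead $j$ into an early component of lead $j+1$.*

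We call this *raising* the component.

To run a hypercube of dimension $x$ with a period $d\ge x$, we use codes for cyclic bursts of erasures. Their existence is known [6], and we include a short proof.

**Lemma 2.** *For $0\le x\le d$, there is a binary linear code of length $d$ and dimension $x$ in which any $x$ cyclically consecutive positions take all $2^x$ patterns.*

*Proof.* The cases $x=0$ and $x=d$ are trivial. The complement of an information set is an information set of the dual code, so we may assume $0<x\le d/2$. By induction, take a code of length $d-x$ and dimension $x$, and append to each word a copy of its first $x$ symbols. A window of $x$ positions that does not wrap around is a cyclic window of the old code. One that wraps around is a permutation of the first window. ∎

**Lemma 3.** *For $1\le x\le d$, there is a component of lead $x$ and size $2^x$, the* cube *of dimension $x$.*

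*Proof.* The processors are the non-zero codewords $c$ of Lemma 2, extended periodically. None of them has $x$ consecutive zeros. Let $\nu_c(t)$ be the least $b\ge t$ with $c_b=1$.

In round $t$, processor $c$ receives block $t$ if $c_t=0$, and block $\nu_c(t+1)$ if $c_t=1$. It thus receives each block once. At the start of round $t$, it holds exactly the blocks below $t$ and block $\nu_c(t)$. This gives Conditions 4 and 5.

Let $w^t$ be the codeword with pattern $1,0,\dots,0$ in positions $t,\dots,t+x-1$. In round $t$, each $c\ne w^t$ sends $\nu_c(t)$ to $c+w^t$. Consider partners $c,c'$ with $c_t=0$ and $c'_t=1$. They agree in positions $t+1,\dots,t+x-1$, and $c$ has a $1$ there. So $c$ sends $\nu_c(t)=\nu_{c'}(t+1)$ and $c'$ sends $t$, as required.

The remaining processor $w^t$ needs block $t+x$ and holds all blocks $\le t$. It is both inlet and outlet. ∎

A cube of dimension one is a single processor, which we call a *relay*. For $x\ge2$, the *halved cube* of lead $x$ is the cube of dimension $x-1$, raised once. It is early and has size $2^{x-1}$.

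### 2.4 The forks

A fork joins $d$ components, its *children*. We allow a child of lead $0$ to be *empty*. An empty child has size $1$ and is not early.

**Lemma 4.** *Let $j\ge d$ and $\rho=j\bmod d$. Take children of leads $j-1,\dots,j-d$ and sizes $s_1,\dots,s_d$, at least $\rho+1$ of which are early. Together with $d$ new processors, they form an early component of lead $j$ and size $1+\sum_is_i$.*

*Proof.* Call the new processors $a=0,\dots,d-1$. In each round $t\equiv a\pmod d$, processor $a$ is the inlet and receives block $t+j$. In round $t+i$, for $1\le i\le d$, it sends this block to the inlet of the child of lead $j-i$. Since $(t+i)+(j-i)=t+j$, all children get their inputs.

It remains to supply $a$ with the blocks that are not congruent to $z=(a+\rho)\bmod d$. In the rounds $\{0,\dots,d-1\}\setminus\{a\}$, let it receive the blocks $\{0,\dots,d-1\}\setminus\{z\}$ in increasing order, and extend this periodically. Condition 4 holds. So does Condition 5, because block $z\ge0$ arrives in round $z-j<0$.

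The block assigned in this way to round $t$ is at most $t+1$. It equals $t+1$ only if $z\le t<a$, and then $z<a$ forces $a\ge d-\rho$.

Set one early child aside. Its outlet is the outlet of the fork. Number the other children $0,\dots,d-2$ such that the last $\rho$ are early. In round $t$, $0\le t<d$, processor $a\ne t$ receives from the outlet of child $a$ if $a<t$, and of child $a-1$ if $a>t$. Each of these outlets is used once. If block $t+1$ is needed, the child has number $a-1\ge d-1-\rho$ and is early.

An empty child occurs only for $j=d$. In that case processor $a=t$ has nothing to send in round $t$, and it holds all blocks $\le t$ because $z=a$. It acts as the outlet of the empty child. ∎

### 2.5 The schedule for any number of processors

Let $d\ge3$. The *standard fork* of lead $j\ge d$ is defined recursively. Its children of lead at least $d$ are standard forks. Its children of smaller lead are cubes, or empty for lead $0$. If $j<2d$, the cube of lead $x_j=\max\{j-d,2\}$ is halved.

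For $j<2d$ there are $j-d+1$ early children, and for $j\ge2d$ all children are early. Lemma 4 therefore applies. The size $V(j)=V_d(j)$ of the standard fork satisfies
$$V(j)=1+\sum_{i=1}^dV(j-i)-e_j,\qquad e_j=\begin{cases}2^{x_j-1}&d\le j<2d,\\0&j\ge2d,\end{cases}\tag{1}$$
where $V(j)=2^j$ for $0\le j<d$. In particular, $V(d)=2^d-2$ and $V(d+1)=2^{d+1}-5$.

**Lemma 5.** *For $j\ge d\ge3$:*

- (a) $V_d(j)+1\ge F_{d-1}(j)$;
- (b) $V_d(j)\ge F_d(j-1)$;
- (c) $0\le F_d(j)-V_d(j)\le2d\,2^{j-d}$.

*Proof.* (a) The difference $\Delta(j)=V(j)-F_{d-1}(j)$ vanishes for $j<d$. For $j\ge d$,
$$\Delta(j)=\sum_{i=1}^{d-1}\Delta(j-i)+\bigl(V(j-d)-e_j\bigr).$$
The last term is $-1$ for $j=d$, is $0$ for $j=d+1$, and is at least $2$ afterwards. Hence $\Delta(d)=\Delta(d+1)=-1$, and all later values are non-negative.

(b) Now let $\Delta(j)=V(j)-F_d(j-1)$. Then $\Delta(0)=1$, and $\Delta(x)=2^{x-1}$ for $0<x<d$. For $j\ge d$, $\Delta(j)=\sum_{i=1}^d\Delta(j-i)-e_j$. A non-zero $e_j$ equals the summand $\Delta(x_j)$, so $\Delta(j)\ge0$.

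(c) The difference $\Delta(j)=F_d(j)-V(j)$ vanishes for $j<d$ and then satisfies $\Delta(j)=e_j+\sum_{i=1}^d\Delta(j-i)$. Each of the $d$ non-zero terms $e_k\le2^{k-d+1}$ contributes at most $e_k2^{j-k}$. ∎

We also need the sizes below $V(j)$.

**Lemma 6.** *For $j\ge d\ge3$, there is a family of early components of lead $j$ whose set of sizes $S_j$ has minimum $2^{d-1}$, has maximum $V(j)$, and has differences of at most two between consecutive elements. Each member is a possibly raised fork, or a raised cube of dimension at least $d-1$. A member of size $s$ contains at most $2^{2-d}s-1$ forks.*

*Proof.* For $j=d$, take the fork over the empty child and the cubes of leads $1,\dots,d-1$. Halve the cubes with leads in a non-empty set $X\subseteq\{2,\dots,d-1\}$. The size is $2^d-\sum_{x\in X}2^{x-1}$. Together with the halved cube of lead $d$, this gives all even sizes from $2^{d-1}$ to $2^d-2$.

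For $j>d$, the family has three parts.

- The members for $j-1$, raised. Their sizes are $S_{j-1}$.
- The standard fork, with its child of lead $j-1$ replaced by any member for $j-1$. The sizes are $B_j+S_{j-1}$, where $B_j=V(j)-V(j-1)$.
- The same forks with a further reduction. If $j=d+1$, halve all cubes of leads $2,\dots,d-1$ among the children. If $j\ge d+2$, replace the child of lead $j-2$ by a raised cube of dimension $d-1$. Write the sizes as $A_j+S_{j-1}$.

No replacement decreases the number of early children.

For $j=d+1$, we add the raised cube of dimension $d$, which has size $2^d$. Here $A_j=2^{d-1}+1$ and $B_j=2^d-3$. The two translates together contain all odd numbers from $2^d+1$ to $V(d+1)$.

For $j\ge d+2$, we have $B_j-A_j=V(j-2)-2^{d-1}\le V(j-1)-2^{d-1}$, so the ranges of the two translates meet. The lower translate begins at a value no larger than
$$1+2^d+\sum_{i=3}^dV(j-i)\le V(j-1)+2 .$$
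The inequality follows from (1) for $j-1$, using $V(j-2)\ge2^d-2$ and $e_{j-1}\le V(j-1-d)$. Thus no difference exceeds two.

It remains to count forks. A member for $j=d$ has at most one. A new fork of lead $d+1$ contains at most two and has size above $2^d$. Every later fork has at least two children from the families, and all its other children are from the families or contain no fork. The bound follows by induction. ∎

**Proposition 3.** *If $3\le d\le T$ and $2^{d-1}\le p\le V_d(T)+1$, there is a schedule for $p$ processors of period $d$ and latency $T$. Each processor can compute its entries without communication in $O(T)+d^{O(1)}$ operations on words of $O(T)$ bits.*

*Proof.* Lemma 6 gives an early component of lead $T$ and size $p$ or $p-1$, which the root feeds. In the second case, one extra processor receives block $t+1$ from the outlet in round $t$.

For the computation, tabulate $V$ with a sliding sum. Given a target size $s$ and a lead $j>d$, choose a part of the family with minimum size at most $s$ and maximum size at least $s-1$. This takes constant time and leaves at most one new target, for lead $j-1$. The sizes of all other children are explicit. For $j=d$, read $X$ from the binary expansion of $2^d-2\lfloor s/2\rfloor$.

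Give each component an interval of ranks. In a fork, its own processors come first, then the children of leads $j-2,\dots,j-d$, and last the child of lead $j-1$. The processors of a cube of dimension $x$ are numbered by the first $x$ bits of their codewords. Descending to the child of lead $j-i$ that contains a given rank costs $O(i)$, so a whole descent costs $O(T)$.

The partners of a cube processor inside the component lie in its cube or in two forks met during its descent. Those of a fork processor are in its own fork or the parent fork, or are inlets of its children or outlets of two children. A constant number of descents therefore locates all partners, including the root and the extra processor. The $O(d)$ codewords $w^t$ that are needed are obtained from Lemma 2 by Gaussian elimination. ∎

We can now state the main theorem.

**Theorem 1.** *For every $p\ge2$,*
$$d^*(p)\le\mathrm{per}(p)\le d^*(p)+1 .$$
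*Every round-optimal algorithm, periodic or not, has a processor that sends to at least $d^*(p)$ others. If $p\le(1-1/q)2^q$, the schedule of period at most $d^*(p)+1\le2\log q+1$ can be computed in $O(\log p)$ time per processor.*

*Proof.* The lower bounds are Proposition 2. If $d^*(p)=q$, then $p=2^q$ and a cube suffices. If $d^*(p)=1<q$, then $p=3$ and a chain of two relays suffices. Otherwise apply Proposition 3 with $d=d^*(p)+1$ and $T=q$, which Lemma 5(a) permits. The last statement follows from Lemma 1. ∎

If the degree is prescribed, Proposition 3 with Lemma 5(b), compared with Proposition 2, gives the following.

**Corollary 1.** *For $3\le d\le q$, there is a schedule of period $d$ that, for every $n$, takes at most one round more than the best algorithm of out-degree $d$.*

### 2.6 One communication graph for all roots

Renumbering the processors handles any root, but changes the graph. The circulant graph of [11] serves all roots at once. We recover this property at the cost of a (large) constant factor in the degree.

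**Theorem 2.** *For every $p\ge2$, there is a directed graph on the $p$ processors, with in- and out-degree $O(d^*(p))$, that contains a round-optimal schedule for every choice of root.*

*Proof.* Put $d=d^*(p)+2$. If $q$ is below a suitable constant, or if $d>q/10$, use the circulant graph and schedules of [11–13], which have degree $q$. We may thus assume that $q$ is large and $\log q\le d\le q/10$. Let
$$K=2^{12},\qquad D=Kd,\qquad H=\lceil\log_Dp\rceil\le q/10 .$$
We build one template schedule and let only its top $H-1$ levels move with the root.

*The template.* Grow a tree from a node of depth $1$ and lead $q$.

- A node of depth less than $H$ and lead $j\ge2d$ is a fork, with children of leads $j-1,\dots,j-d$.
- A node of depth less than $H$ and lead less than $2d$ is a raised relay.
- A node of depth $H$ is a component from Lemma 6.

All leads are at least $d$, and all children are early. A node is determined by the set of leads on its path. The number of nodes is therefore $M\le\sum_{h<H}\binom qh\le2^{q/2}$.

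With the smallest components at depth $H$, the total size is at most $M2^d<p$. With the largest, it is at least $V(q)-M2^{2d}$ by (1). This is at least $p$, because $M2^{2d}\le2^{q-d}$ and, by Lemma 5(a),
$$V(q)+1\ge F_{d-1}(q)\ge F_{d-2}(q)+F_{d-2}(q-d+1)>p+2^{q-d}.$$
The total can be changed in steps of at most two, so some choice gives $p$ or $p-1$. Complete it to a schedule as in Proposition 3. We call the processors of this template *roles*.

*A supply of cube transmissions.* The template has at most $M+2^{2-d}p$ forks. Each accounts for $d$ roles of its own and at most $d$ relays, which is $o(p)$ roles in total.

The *excess* of a cube is its lead in the finished template minus its dimension. The children of a fork have distinct leads below its own, so the sum of $2^{\text{lead}}$ over all cubes is at most $2^q$. Cubes of excess at least two thus contain at most $2^{q-2}<p/2$ roles. Consequently, for some $g\in\{0,1\}$, the cubes of excess $g$ and dimension at least two contain at least $p/5$ roles.

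By the proof of Lemma 3, such a cube of dimension $x$ has these internal transmissions in round $t$:

- (i) $2^{x-1}-1$ transmissions of block $t+g$, whose senders hold all blocks $\le t+g$;
- (ii) $2^{x-2}$ transmissions of block $t+g+1$.

Every round therefore has at least $p/20$ transmissions of each kind.

*Seats.* The roles of the forks and relays at depths $h<H$ are *mobile*. Such a role has *width* $w=D^h$ if it is a fork processor, and $w=D^h/d$ if it is a relay. It has $\lceil p/w\rceil\le2p/w$ *seats*, and it uses seat $\lfloor r/w\rfloor$ when the root is $r$. There are at most $d^{h-1}$ nodes at depth $h$, so the number of these seats is
$$Z\le2p\sum_{h\ge1}K^{-h}<p/2000 .$$
The root role has width $1$ and $p$ seats. Every other role is *fixed* and has one seat. We first bound the number of neighbors of each seat, over all choices of $r$.

Transmissions between fixed roles give at most $d$ neighbors in each direction.

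Next consider the inputs of the tree nodes. The sender's seat determines the receiver's seat, because the sender's width divides that of a mobile receiver. This gives at most $d$ out-neighbors. It gives at most $D$ in-neighbors, for the following reasons.

- A seat of a mobile fork processor is fed by at most $D$ seats of one role.
- A seat of a mobile relay is fed by at most $K$ seats of each of $d$ roles.
- At depth $H$, a role is inlet at most once per period. This is clear for forks, and for cubes of dimension at least $d-1$ the words $w^0,\dots,w^{d-1}$ are distinct. The feeding role has $\lceil p/D^{H-1}\rceil\le D$ seats.

*Rerouting.* Every other transmission $u\to v$ with a mobile endpoint starts at the outlet of an early component. In round $t$ it carries a block $b\le t+1$, and $u$ holds all blocks $\le t+1$. Let $u$ and $v$ have $\sigma$ and $\sigma'$ seats.

For this transmission alone, reserve cube transmissions $u_l\to v_l$, $1\le l\le\sigma+\sigma'$, of the same round. Take them of kind (i) if $b\le t+g$. Otherwise $g=0$ and $b=t+1$, and we take them of kind (ii). In both cases they all carry the same block, $u$ holds that block, and every $u_l$ holds $b$. A mobile role sends at most once and receives once per round, so at most $4Z<p/20$ transmissions are reserved per round.

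Suppose that $u$ uses its $i$th seat and $v$ its $i'$th seat, and put $k=\sigma+i'$. Replace $u\to v$ and the transmissions $u_l\to v_l$, $i\le l\le k$, by
$$u\to v_i,\quad u_i\to v_{i+1},\quad\dots,\quad u_{k-1}\to v_k,\quad u_k\to v .$$
Every receiver gets the same block in the same round as before, from a sender that holds it. Do this for $0\le t<d$ and extend periodically. The schedule stays correct. Over all roots, a seat gains $O(1)$ neighbors for each $t$. Every seat now has $O(d)$ neighbors.

*Placement.* Take $p-1$ positions. Give each mobile role with $\sigma$ seats its own row of $\sigma$ positions, and assign $\sigma-1$ fixed roles to that row. When the mobile role uses its $i$th seat, it takes the $i$th position, and these fixed roles fill the rest of the row in order. The remaining fixed roles get one position each. For root $r$, map the positions in order to the processors other than $r$.

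Over all roots, a seat is placed on at most four processors, and a processor hosts at most seven seats. The union of the $p$ schedules therefore has degree $O(d)$. ∎

## 3 Lower Bounds

Proposition 2 follows one block only. By comparing two consecutive starting points of a periodic schedule, we show that the additive one in Theorem 1 cannot be removed.

**Theorem 3.** *A schedule of period $d$ and latency $T$, where $2\le d<T$, has at most $(1-2^{-d-5})F_d(T)$ processors.*

*Proof.* Write $F=F_d$, $f(i)=F(i)-F(i-1)$, $\Lambda=F(T)-p$ and $m=T-d$.

For $s\in\{0,1\}$, *window $s$* consists of the rounds $s-T,\dots,s-1$. A processor is *$s$-informed* if it is the root or has received a block $\ge s$. Let $N_s(i)$ count the $s$-informed processors after $i$ rounds of window $s$, with $N_s(i)=0$ for $i<0$. Then $N_s(0)=1$ and $N_s(T)=p$. For $s=0$, the latter is Condition 5. For $s=1$, note that every non-root processor receives a further non-negative block in round $0$.

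A transmission is *$s$-fresh* if its block lies in $[s,s+d-1]$. By periodicity, each processor makes at most $d$ such transmissions, and the transmission that first makes a processor $s$-informed is $s$-fresh. Let $R_s(i)$ count the other $s$-fresh transmissions in the first $i$ rounds of the window. As in Proposition 2,
$$N_s(i)-1+R_s(i)\le\sum_{k=1}^dN_s(i-k).$$
The deficit $L_s(i)=F(i)-N_s(i)$ thus satisfies $L_s(i)\ge R_s(i)+\sum_{k=1}^dL_s(i-k)$. It is non-negative and non-decreasing, and
$$R_s(T)+L_s(i)\le\Lambda\qquad(i<T).\tag{2}$$

Let $A$ be the set of processors whose first non-negative block arrives in round $-d-1$. This is the $m$th round of window $0$, so $|A|\ge f(m)-L_0(m)$. For a processor in $A$, let $b$ be that block, and let $b'\ge0$ be the block it receives in round $0$. There are three cases.

- If $b'\ge d$, it receives $b'-d\ge0$ in round $-d$. It receives $b'-2d$ in round $-2d<-d-1$, so $b'-2d<0$. The transmission in round $-d$ is therefore counted by $R_0(T)$.
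- If $1\le b'<d$, the transmission in round $0$ is counted by $R_1(T)$, since block $b+d$ arrived in round $-1$.
- If $b'=0$, then $b\ge1$, and the processor becomes $1$-informed in the $(m-1)$st round of window $1$. This is impossible for $m=1$. For $m\ge2$, it applies to at most $f(m-1)+L_1(m-2)$ processors.

Adding the cases and using (2) gives $2\Lambda\ge f(1)=1$ if $m=1$. The claim then follows from $F(T)<2^{d+1}$. For $m\ge2$ it gives
$$2\Lambda\ge f(m)-f(m-1)\ge f(m-2).$$
Here we used $f(i)=\sum_{k=1}^df(i-k)$ for $i\ge1$. The same recurrence yields $f(i+1)\le2f(i)$ and, by induction, $F(i)\le f(i+2)$ for $i\ge0$. Hence
$$F(T)\le f(T+2)\le2^{d+4}f(m-2)\le2^{d+5}\Lambda .$$
∎

For example, Träff's period $q$ is exactly optimal for $p=2^q-1$ with $q\ge3$, although $d^*(p)=q-1$.

**Corollary 2.** *The fraction of $p\in(2^{q-1},2^q]$ with $\mathrm{per}(p)=d^*(p)+1$ is $\Omega(1/q)$ and $O(\log q/q)$. For all other $p$, $\mathrm{per}(p)=d^*(p)$.*

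*Proof.* Let $q$ be large. By Proposition 3, an exceptional $p$ lies in $(V_d(q),F_d(q)]$ for $d=d^*(p)\ge\log q-2$. Summing Lemma 5(c) over these $d$ gives $O(2^q\log q/q)$ values.

For the lower bound, take $d=\lceil\log q\rceil+1$. The proof of Lemma 1 gives $F_d(q)\ge\frac34 2^q$. The interval $((1-2^{-d-5})F_d(q),F_d(q)]$ thus contains $\Omega(2^q/q)$ values of $p$, all above $2^{q-1}$ and with $d^*(p)\le d$. Theorem 3 excludes the periods $2,\dots,d$ for them, and Proposition 2 excludes period $1$. ∎

Finally, a count of paths shows that circulant graphs allow no comparable saving. Recall that a skip $s$ connects each processor $r$ to $(r+s)\bmod p$.

**Proposition 4.** *Suppose that a round-optimal algorithm, for some $n\ge1$, uses a circulant graph with $d$ skips. If $q\ge11$, then $d>q/4$. If all processors use the same skip in each round, then $d\ge q-2$ for every $q$.*

*Proof.* Some block spreads from the root to all processors within the last $q$ rounds. The endpoint of its path depends only on how often each skip is used, so $p\le\binom{q+d}d\le(5/4)^q5^d$. For $d\le q/4$ and $q\ge11$, this is at most $1.87^q\le2^{q-1}$, a contradiction.

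Now assume a common skip in each round. Let the last $q$ rounds use $d'\le d$ skips, with multiplicities $m_i\ge1$. Since $m+1\le2^m(3/4)^{m-1}$ for integers $m\ge1$,
$$2^{q-1}<p\le\prod_i(m_i+1)\le2^q(3/4)^{q-d'}.$$
As $(3/4)^3<1/2$, we get $q-d'\le2$. ∎

## 4 Numerical Examples

Table 1 shows a schedule from Proposition 3. Processors $1,2,3$ and $6,7,8$ belong to forks of leads $4$ and $3$. Processors $4,5,9,10$ are relays, and $11$ is the extra processor.

**Table 1.** A receive schedule for $p=12$ with root $0$, period $3$ and latency $q=4$. An entry $b/f$ means that block $b$ is received from processor $f$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| round 0 | 4/0 | 0/5 | 1/4 | 2/2 | 1/1 | 3/3 | 0/9 | 0/6 | 1/7 | 2/8 | 1/10 |
| round 1 | 0/5 | 5/0 | 2/4 | 3/3 | 2/2 | 1/9 | 4/1 | 1/7 | 2/8 | 3/6 | 2/10 |
| round 2 | 2/5 | 1/4 | 6/0 | 4/1 | 3/3 | 2/9 | 2/8 | 5/2 | 3/6 | 4/7 | 3/10 |

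Table 2 lists some exact minimum periods. The values come from the recurrences; we have not measured running times.

**Table 2.** The period $q$ of [11] and the minimum period.

| $p$ | $q$ | $\mathrm{per}(p)$ | Lower bound | Upper bound |
|---|---|---|---|---|
| $12$ | 4 | 3 | $F_2(4)=12$, Theorem 3 | $V_3(4)+1=12$ |
| $1152$ | 11 | 4 | $F_3(11)=1104$ | $V_4(11)=1374$ |
| $10^6$ | 20 | 8 | $F_7(20)=995\,568$ | $V_8(20)=1\,011\,802$ |

## 5 Summary

Round-optimal broadcast of arbitrarily many blocks needs at most one more to-processor per processor than broadcast of a single block, and this degree is achieved by a schedule of the same length. For most $p$, length and degree are doubly logarithmic. One graph of asymptotically the same degree serves all roots, whereas circulant graphs must have logarithmic degree.

It remains to decide between $d^*(p)$ and $d^*(p)+1$ for the vanishing fraction of $p$ that neither Proposition 3 nor Theorem 3 settles. In Theorem 2, the edges used in a given round depend on the root. Can a pattern of degree $o(\log p)$ be round-optimal for all $n$ and be the same for all roots in every round? Such a pattern would extend the saving to the all-to-all broadcast of [11].
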